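\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\VI}{\mathrm{VI}(T,\mathcal{K})}
\newcommand{\MSVI}{\mathrm{MSVI}(F,\mathcal{C}\cap\mathcal{N})}

\title{A short convergence proof of the prediction-correction ADMM\\ for multistage stochastic variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

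\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of You and Zhang [arXiv:2205.03756] that the prediction-correction ADMM converges weakly for monotone, Lipschitz continuous multistage stochastic variational inequalities on a general probability space. Each iteration is read as one forward-backward-forward step, an orthogonal decomposition and an averaging. A single monotonicity inequality then yields both the contraction of the iterates and the optimality of their weak cluster points. Only elementary facts on Hilbert spaces are used, and maximal monotonicity is not needed. The proof covers all the original parameters and also the relaxation parameter $\alpha=1$.
\end{abstract}

\section{Introduction}

Many optimization and equilibrium problems require decisions to be taken in stages, while random data are gradually revealed. The multistage stochastic variational inequality of Rockafellar and Wets \cite{RW17} models this situation. Its unknown is a random vector subject to two constraints: it lies in a closed convex set $\cC$ of admissible decisions, and in the subspace $\cN$ of decisions that do not anticipate the future.

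The standard solution method is the progressive hedging algorithm (PHA), which Rockafellar and Sun \cite{RS19} brought to this setting. It is an instance of Spingarn's method of partial inverses \cite{Sp83}, and each of its iterations solves a regularized variational inequality over $\cC$. Inexact versions are studied in \cite{BLP23,BLP26,CHZ24,ZYS26}, and a block-activated alternative in \cite{Bui25}.

You and Zhang \cite{YZ} removed the inner problem altogether by adapting the explicit prediction-correction alternating direction method of multipliers (ADMM) of He, Liao and Qian \cite{HLQ06}. Their main result \cite[Theorem 3.2]{YZ} is the weak convergence of this method on an arbitrary probability space. Their proof, the only one of this theorem known to us, works in a product of three spaces. It first obtains a contraction estimate from an auxiliary function and three blockwise relations. It then bounds the search direction from below, bounds a projection residual from above, and introduces a further projected sequence. The cluster points are identified through Rockafellar's maximality theorem \cite{Ro70}.

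In this paper we prove the same theorem from one inequality, \eqref{key} below, which combines the projection onto $\cC$ with the monotonicity of the map. Evaluated at a solution, it gives the contraction estimate after three inner products are expanded. Evaluated at an arbitrary point of $\cC$, it passes to the weak limit and shows that cluster points are solutions. The second block of the ADMM and the multiplier need no inequalities of their own, since together they form an orthogonal decomposition.

The tools are classical. The treatment of the first block is that of Tseng's forward-backward-forward method \cite{Ts00} and of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS99}. The use of the orthogonal decomposition goes back to \cite{Sp83}; for its role in passing to weak limits, see also \cite[Chapter 20]{BC17}. The two closing arguments are due to Minty \cite{Mi62} and Opial \cite{Op67}, and both are written out here. Among related methods, Brice\~no-Arias \cite{Br14} combined Tseng's method with partial inverses in a different iteration. Eckstein and Yao \cite{EY17} and Adona, Gon\c{c}alves and Melo \cite{AGM18} analyzed inexact ADMMs for convex optimization with a similar relative-error structure. General frameworks for corrected forward-backward steps, built on maximal monotone operators, are given in \cite{BuC20,Gi19}. Our contribution is to observe that the algorithm of \cite{YZ} separates into the two classical steps above, and to draw a direct proof from this.

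Section 2 fixes the setting. Section 3 states the algorithm and contains the whole proof. Section 4 treats finite sample spaces and shows that the step size condition must be strict. Section 5 closes with a remark.

\section{Preliminaries}

\subsection{Facts on Hilbert spaces}

Let $\cH$ be a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the following standard facts (see \cite{BC17}). Bounded sequences have weakly convergent subsequences, whose limits we call weak cluster points. A nonempty closed convex set $\mathcal S$ is weakly closed, and the projection onto it satisfies
\begin{equation}\label{proj}
\ip{p-\Pi_{\mathcal S}(p)}{\Pi_{\mathcal S}(p)-z}\ge0,\qquad\forall\ p\in\cH,\ z\in\mathcal S.
\end{equation}
If $\mathcal S$ is a closed subspace, then $\Pi_{\mathcal S}$ is the orthogonal projection.

\subsection{Multistage stochastic variational inequalities}

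Let $(\Omega,\mathscr F,P)$ be a complete probability space, and let $\{\emptyset,\Omega\}=\mathscr F_0\subset\dots\subset\mathscr F_{N-1}\subset\mathscr F$ be the $\sigma$-fields of information at the $N$ stages. From now on $\cH=\mathcal L^2(\Omega,\mathscr F,R^n)$, with $\ip{x}{y}=\mathbb E[x^\top y]$. Write $x=(x_0,\dots,x_{N-1})$, where $x_i$ is the decision at stage $i$. Given $\mathscr F_i$-measurable set-valued maps $C_i$ with nonempty closed convex values, put
\begin{align*}
\cC&=\{x\in\cH\mid x_i(\omega)\in C_i(\omega)\text{ a.s., for every }i\},\\
\cN&=\{x\in\cH\mid x_i\text{ is }\mathscr F_i\text{-measurable for every }i\},\qquad \cM=\cN^\perp.
\end{align*}
The set $\cC$ is closed and convex, and $\cN$ is a closed subspace. Nothing else about them will be used.

\begin{definition}
For $F:\cH\to\cH$, the problem $\MSVI$ asks for $x^*\in\cC\cap\cN$ with $\ip{F(x^*)}{z-x^*}\ge0$ for all $z\in\cC\cap\cN$.
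\end{definition}

\begin{definition}
Let $\cK=\cC\times\cN\times\cH$ and $T(x,y,\lambda)=(F(x)-\lambda,\ \lambda,\ x-y)$. The problem $\VI$ asks for $\theta^*\in\cK$ with $\ip{T(\theta^*)}{\theta-\theta^*}\ge0$ for all $\theta\in\cK$, the inner product being that of $\cH^3$.
\end{definition}

\section{Algorithm and convergence analysis}

Throughout this section we make the same assumptions as \cite[Section 3]{YZ}.
\begin{enumerate}
\item[(A1)] $\ip{F(x)-F(z)}{x-z}\ge0$ for all $x,z\in\cH$.
\item[(A2)] $\norm{F(x)-F(z)}\le L_F\norm{x-z}$ for all $x,z\in\cH$, where $L_F>0$.
\item[(A3)] $\VI$ has a solution.
\end{enumerate}

\subsection{Prediction-correction ADMM}

\noindent\textbf{Algorithm 3.1.} Fix $\beta>0$, $r>1+L_F/\beta$, $\alpha\in(0,1]$ and $\theta^0\in\cK$. Given $\theta^k=(x^k,y^k,\lambda^k)$, perform the following steps.

\medskip
\noindent\emph{Prediction.}
\begin{align}
\tilde x^k&=\Pi_{\cC}\Big(x^k-\frac1{\beta r}\big[F(x^k)-\lambda^k+\beta(x^k-y^k)\big]\Big),\label{px}\\
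\tilde y^k&=\Pi_{\cN}\big(\tilde x^k-\lambda^k/\beta\big),\qquad
\tilde\lambda^k=\lambda^k-\beta(\tilde x^k-\tilde y^k).\label{py}
\end{align}
\emph{Correction.}
\begin{align}
\hat x^k&=\tilde x^k+\frac1{\beta r}\big[F(x^k)-F(\tilde x^k)+\beta(x^k-\tilde x^k)\big],\label{cx}\\
\theta^{k+1}&=(1-\alpha)\theta^k+\alpha\hat\theta^k,\qquad\text{where }\hat\theta^k=(\hat x^k,\tilde y^k,\tilde\lambda^k).\label{avg}
\end{align}

For $\alpha<1$ this is exactly \cite[Algorithm 3.1]{YZ}. Indeed, the argument $y^k-\frac1\beta[\lambda^k-\beta(\tilde x^k-y^k)]$ of $\Pi_\cN$ used there equals $\tilde x^k-\lambda^k/\beta$, and the correction direction $d(\theta^k,\tilde\theta^k,\zeta^k)$ used there equals $\theta^k-\hat\theta^k$.

\begin{remark}
Let $B_k(z)=F(z)-\lambda^k+\beta(z-y^k)$. The PHA solves the variational inequality for $B_k$ over $\cC$ exactly. Formulas \eqref{px} and \eqref{cx} instead make one step of Tseng's method on that problem, starting from $x^k$ with step size $1/(\beta r)$. This reading suggests the proof below.
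\end{remark}

\subsection{Convergence}

We first describe the solutions.

\begin{lemma}\label{lem}
A triple $(x^*,y^*,\lambda^*)$ solves $\VI$ if and only if
\begin{equation}\label{sol}
x^*=y^*\in\cC\cap\cN,\qquad\lambda^*\in\cM,\qquad
\ip{F(x^*)-\lambda^*}{z-x^*}\ge0\quad\forall\ z\in\cC.
\end{equation}
In that case $x^*$ solves $\MSVI$.
\end{lemma}

\begin{proof}
Since $\cK$ is a product, the three variables can be varied separately. Varying $\lambda$ gives $x^*=y^*$, varying $y$ gives $\lambda^*\in\cM$, and varying $x$ gives the inequality. The converse follows by substitution. Finally, $\ip{\lambda^*}{z-x^*}=0$ when $z\in\cC\cap\cN$.
\end{proof}

As in \cite{YZ}, we equip $\cH^3$ with the equivalent Hilbert norm
\[
\norm{(x,y,\lambda)}_G^2=\beta r\norm x^2+\beta\norm y^2+\beta^{-1}\norm\lambda^2 .
\]
Put $q=(L_F+\beta)/(\beta r)$, so that $0<q<1$. Dividing $F$, $L_F$ and all the multipliers by $\beta$ turns Algorithm 3.1 into the same algorithm with $\beta=1$. This preserves $r$, $\alpha$, $q$ and \eqref{sol}, and it divides squared $G$-distances by $\beta$. \emph{We therefore take $\beta=1$ in all the proofs that follow.} Then \eqref{py} is the orthogonal decomposition
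\begin{equation}\label{orth}
\tilde x^k-\lambda^k=\tilde y^k-\tilde\lambda^k,\qquad\tilde y^k\in\cN,\quad\tilde\lambda^k\in\cM,
\end{equation}
while \eqref{cx} and (A2) give
\begin{equation}\label{lip}
\norm{\hat x^k-\tilde x^k}\le q\norm{x^k-\tilde x^k}.
\end{equation}

\begin{proposition}
With $\beta=1$, the vector $w^k:=\lambda^k+(y^k-\tilde x^k)+r(x^k-\hat x^k)$ satisfies
\begin{equation}\label{key}
\ip{w^k-F(z)}{\tilde x^k-z}\ge0,\qquad\forall\ z\in\cC.
\end{equation}
\end{proposition}

\begin{proof}
Let $p^k$ be the point that is projected in \eqref{px}. By \eqref{cx},
\[
w^k-F(\tilde x^k)=r(x^k-\tilde x^k)-\big[F(x^k)-\lambda^k+x^k-y^k\big]=r(p^k-\tilde x^k).
\]
Hence $\ip{w^k-F(\tilde x^k)}{\tilde x^k-z}\ge0$ by \eqref{proj}. Now add $\ip{F(\tilde x^k)-F(z)}{\tilde x^k-z}\ge0$.
\end{proof}

Evaluating \eqref{key} at a solution gives the contraction estimate.

\begin{theorem}\label{thm:descent}
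Under {\rm(A1)--(A3)}, every solution $\theta^*$ of $\VI$ satisfies
\begin{equation}\label{descent}
\norm{\theta^{k+1}-\theta^*}_G^2\le\norm{\theta^k-\theta^*}_G^2
-\alpha\beta\Big(\norm{y^k-\tilde x^k}^2+r(1-q^2)\norm{x^k-\tilde x^k}^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Write $\theta^*=(x^*,x^*,\lambda^*)$ and drop the index $k$. Adding \eqref{key} at $z=x^*$ to \eqref{sol} at $z=\tilde x$ gives $\ip{w-\lambda^*}{\tilde x-x^*}\ge0$. We expand the three parts of this inner product:
\begin{align*}
2\ip{\lambda-\lambda^*}{\tilde x-x^*}&=\norm{\lambda-\lambda^*}^2+\norm{\tilde x-x^*}^2-\norm{\tilde y-x^*}^2-\norm{\tilde\lambda-\lambda^*}^2,\\
2\ip{y-\tilde x}{\tilde x-x^*}&=\norm{y-x^*}^2-\norm{\tilde x-x^*}^2-\norm{y-\tilde x}^2,\\
2\ip{x-\hat x}{\tilde x-x^*}&=\norm{x-x^*}^2-\norm{\hat x-x^*}^2-\norm{x-\tilde x}^2+\norm{\hat x-\tilde x}^2.
\end{align*}
The last two lines hold for arbitrary vectors. The first uses Pythagoras' theorem: by \eqref{orth}, $(\tilde x-x^*)-(\lambda-\lambda^*)$ is the difference of $\tilde y-x^*\in\cN$ and $\tilde\lambda-\lambda^*\in\cM$. Adding the lines with weights $1,1,r$ and using \eqref{lip}, we get
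\begin{equation}\label{full}
\norm{\hat\theta-\theta^*}_G^2\le\norm{\theta-\theta^*}_G^2-\norm{y-\tilde x}^2-r(1-q^2)\norm{x-\tilde x}^2.
\end{equation}
Now \eqref{descent} follows from \eqref{avg} and the convexity of $\norm\cdot_G^2$.
\end{proof}

Passing to the limit in \eqref{key} gives the main result, which contains \cite[Theorems 3.2 and 3.3]{YZ}.

\begin{theorem}\label{thm:main}
Suppose that {\rm(A1)--(A3)} hold, and let $\beta>0$, $r>1+L_F/\beta$ and $\alpha\in(0,1]$. For every $\theta^0\in\cK$, the iterates $\theta^k$ of Algorithm 3.1 converge weakly to a solution of $\VI$. In particular, $x^k$ converges weakly to a solution of $\MSVI$.
\end{theorem}

\begin{proof}
By (A3) and \eqref{descent}, the sequence $\{\theta^k\}$ is bounded. It suffices to show that its weak cluster points solve $\VI$ and coincide; the last assertion then follows from Lemma \ref{lem}.

\smallskip
\emph{Step 1: Weak cluster points are solutions.} Summing \eqref{descent} over $k$, and then using \eqref{lip} and the definition of $w^k$, we obtain
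\[
x^k-\tilde x^k\to0,\qquad y^k-\tilde x^k\to0,\qquad w^k-\lambda^k\to0.
\]
By \eqref{avg} and \eqref{orth}, $y^k\in\cN$ and $\Pi_\cN(\lambda^{k+1})=(1-\alpha)\Pi_\cN(\lambda^k)$, so $\Pi_\cN(\lambda^k)\to0$. As all the sequences are bounded, it follows that $\ip{\lambda^k}{y^k}\to0$, and hence $\ip{w^k}{\tilde x^k}\to0$.

Suppose that $\theta^k\rightharpoonup(\bar x,\bar y,\bar\lambda)$ along a subsequence. Along it, $\tilde x^k\rightharpoonup\bar x=\bar y\in\cC\cap\cN$ and $w^k\rightharpoonup\bar\lambda\in\cM$. The only term of \eqref{key} in which both factors depend on $k$ is $\ip{w^k}{\tilde x^k}$, and it tends to $0=\ip{\bar\lambda}{\bar x}$. Thus \eqref{key} yields
\[
\ip{F(z)-\bar\lambda}{z-\bar x}\ge0,\qquad\forall\ z\in\cC.
\]
Replace $z$ by $\bar x+t(z-\bar x)$ with $0<t\le1$, divide by $t$, and let $t\to0$. By the continuity of $F$, $\ip{F(\bar x)-\bar\lambda}{z-\bar x}\ge0$ for all $z\in\cC$. So $(\bar x,\bar y,\bar\lambda)$ satisfies \eqref{sol}.

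\smallskip
\emph{Step 2: Weak cluster points coincide.} Let $\theta'$ and $\theta''$ be two of them. By Step 1 and \eqref{descent}, both $\norm{\theta^k-\theta'}_G^2$ and $\norm{\theta^k-\theta''}_G^2$ converge. Subtracting, we see that $\ip{\theta^k}{\theta'-\theta''}_G$ converges. Its limit equals both $\ip{\theta'}{\theta'-\theta''}_G$ and $\ip{\theta''}{\theta'-\theta''}_G$, so $\norm{\theta'-\theta''}_G^2=0$.
\end{proof}

\begin{remark}
The contraction estimate of \cite[Theorem 3.1]{YZ} is also recovered. By \eqref{avg} and \eqref{full},
\begin{align*}
\norm{\theta^{k+1}-\theta^*}_G^2
&=(1-\alpha)\norm{\theta^k-\theta^*}_G^2+\alpha\norm{\hat\theta^k-\theta^*}_G^2-\alpha(1-\alpha)\norm{\theta^k-\hat\theta^k}_G^2\\
&\le\norm{\theta^k-\theta^*}_G^2-\alpha(1-\alpha)\norm{\theta^k-\hat\theta^k}_G^2 .
\end{align*}
This bound guarantees no strict decrease at $\alpha=1$. The term $\norm{y^k-\tilde x^k}^2$ of \eqref{descent} already occurs in the proof of \cite[Proposition 3.1]{YZ}, where it is discarded. Keeping both terms of \eqref{descent} allows $\alpha=1$ and makes further residual estimates unnecessary.
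\end{remark}

\section{The discrete case and an example}

If $\Omega$ is finite, then $\cH$ has finite dimension, and weak convergence is the same as convergence in norm. Theorem \ref{thm:main} therefore gives the following result, which contains \cite[Theorem 4.1]{YZ}.

\begin{theorem}
If $\Omega$ is finite and the hypotheses of Theorem \ref{thm:main} hold, then $\theta^k$ converges in norm to a solution of $\VI$, and $x^k$ to a solution of $\MSVI$.
\end{theorem}

The strict inequality imposed on $r$ is needed even for a single sample point.

\begin{example}
Take one sample point, one stage, $\cH=\cC=\cN=R$ and $F(x)=L_Fx$. By \eqref{sol}, the only solution of $\VI$ is $(0,0,0)$. If $r=1+L_F/\beta$, then \eqref{cx} gives $\hat x^k=x^k$. Hence $x^k=x^0$ for every $k$ and every $\alpha$, and the iterates do not approach the solution when $x^0\ne0$.
\end{example}

\section{Concluding remark}

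The proof rests on three relations: the orthogonal decomposition \eqref{orth}, the Lipschitz bound \eqref{lip} and the monotonicity inequality \eqref{key}. None of them involves the probabilistic structure, so Theorem \ref{thm:main} holds for any closed convex set $\cC$ and closed subspace $\cN$ of a real Hilbert space, under (A1)--(A3). None of them requires $x^k\in\cC$ either, a property that the correction step need not preserve. In particular, $x^0$ may be any point of $\cH$.

\end{document}
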